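\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Precision scheduling: how to run noisy Lipschitz programs exactly
on finite computers, and how much memory it takes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interval refining turns a noisy real number into a float at no cost in privacy.
Many private algorithms, however, keep noisy reals hidden and go on computing with them, and their privacy proofs concern this unrounded computation.
Refining such a computation as a whole can take $T^2/2$ random bits for $T$ steps, even in one dimension.
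We introduce \emph{precision scheduling}, which draws the working precision at random, ahead of time and independently of the data, and reproduces the output distribution of the real-valued algorithm exactly.
It applies to streaming programs with Gaussian or Laplace noise whose updates are Lipschitz and can be evaluated to any precision, and whose outputs are roundings, comparisons or similar functions of noisy values.
Its cost depends on how errors grow when the noisy values are held fixed; the program itself may be chaotic.
When these errors contract, the expected memory and work per step do not depend on $T$, except through the magnitude of the values.
This covers noisy gradient descent on smooth non-convex losses, also with momentum or with exponentially decaying noise buffers.
For linear systems with noisy observations of the state, we show that the optimal memory overhead is $O(1)$, $\Theta(\log T)$ or $\Theta(T)$, according to the eigenvalues that the noise cannot reach, and that tolerating a small constant error does not lower it.
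Our guarantees concern outputs, and do not cover timing side channels.
\end{abstract}

\section{Introduction}

Differential privacy is proved over the real numbers and deployed on finite computers.
The attacks of Mironov~\cite{Mironov} and of Haney, Desfontaines, Hartman, Shrestha and Hay~\cite{Haney} show that the difference can void the guarantee.
Haney et al.\ also gave a remedy, \emph{interval refining}, which samples exactly from the distribution of a noisy real rounded to a float.
Rounding a released value is post-processing, so no privacy is lost.

That argument stops working when the noisy value is not released, a limitation that Haney et al.\ point out themselves.
The sparse vector technique~\cite{DworkRoth} reuses a hidden noisy threshold.
Correlated-noise mechanisms~\cite{BLT} keep buffers of past noise.
Privacy amplification by iteration~\cite{FMTT,AT} obtains its bounds precisely by hiding every iterate of noisy gradient descent but the last.
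Rounding inside such an algorithm produces a different algorithm, to which the proof need not apply.
An implementer currently has three options.

\begin{itemize}
\item Discretize every step, with discrete noise~\cite{CKS} or by rounding continuous noise~\cite{Haney,KalininPagh}.
This is justified when the analysis treats every noisy value as released.
An analysis that relies on hidden values has to be redone.
\item Raise the precision until the total variation error of the whole run is below some $\delta$.
The precision then grows with the length of the run.
The $\delta$ enters the guarantee, unless it is removed by further randomizing the output~\cite{Purify}.
\item Keep every noise variable as a lazily sampled real~\cite{Karney,Medeiros}, and refine all of them until the output is determined, as Haney et al.\ propose for the noisy argmax.
This is exact, but old noise must be kept in case it has to be refined later.
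We show that the number of random bits needed can be quadratic in the number of steps.
\end{itemize}

This paper gives a fourth option, \emph{precision scheduling}.
It applies to the programs defined in Section~\ref{sec:algorithm}: they add Gaussian or Laplace noise, their updates are Lipschitz and can be evaluated to any precision, and their outputs can be decided from finitely many digits of the noisy values.
For these programs it has three properties.

\begin{description}
\item[Exact outputs.] The outputs have the same joint distribution as those of the real-valued program, even under adaptively chosen inputs.
Every privacy or accuracy statement about these outputs therefore holds unchanged.
\item[Forgetting.] Suppose that one step, \emph{with its noisy values held fixed}, multiplies errors in the state by at most $\rho$.
Then the dependence of the precision on the horizon $T$ is $O(\log\sum_{j<T}\rho^j)$ bits (Theorem~\ref{thm:main}).
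For $\rho<1$ this is a constant.
Noisy gradient descent on smooth losses has $\rho=0$, however unstable its trajectories are.
\item[Optimal dependence on the horizon.] For each rational $\rho\in(0,2]$, some program needs this much memory, up to constants, even if a small constant error is allowed.
For linear systems with noisy observations of the state, the technique attains the optimal order of growth on every instance (Theorem~\ref{thm:linear}).
\end{description}

We also treat bounded, possibly discontinuous iterations in which every coordinate receives noise and only the last iterate is released.
Provided the update has interval enclosures that converge almost everywhere, exact sampling costs $O(1)$ stored bits per coordinate beyond the integer part, in units of the noise scale (Theorem~\ref{thm:dyadic}).

Several ingredients come from elsewhere.
Writing a process with long memory as a mixture with a random look-back length is due to Kalikow~\cite{Kalikow}.
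Comets, Fern\'andez and Ferrari~\cite{CFF} used such a mixture for perfect simulation of processes on countable alphabets; this is the closest earlier idea to ours.
We apply it to digits and to time together, and sample the mixture ahead of the computation so that the past can be erased.
Random precision levels also appear in unbiased estimation~\cite{RheeGlynn}.
Using noise as a stabilizing control is familiar from asymptotic coupling~\cite{Hairer}.
Braverman, Grigo and Rojas~\cite{BGR} showed that noise makes invariant measures of dynamical systems easy to approximate.
Theorem~\ref{thm:dyadic} builds on Wilson's layered coupling~\cite{Wilson} and on the dyadic decomposition of Li and El Gamal~\cite{LiElGamal}.
We know of no earlier exact sampler for nonlinear mechanisms with hidden real state whose memory is independent of the horizon.

Section~\ref{sec:obstacles} defines the model and shows two obstacles.
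Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:algorithm} gives the algorithm, its guarantee and its applications.
Section~\ref{sec:optimal} shows that its memory is optimal.
Section~\ref{sec:extensions} covers discontinuous updates and limitations.
The proofs are in the appendices.

\section{Obstacles created by hidden state}
\label{sec:obstacles}

Let $f$ be the standard Gaussian or the standard Laplace density, and let $F$ be its CDF.
In both cases $f$ is even, continuous, decreasing on $[0,\infty)$, and at most $1/2$.
Other noise scales are obtained by a change of units.
We write $\log$ for the binary logarithm, and $[y]_p=2^{-p}\lfloor 2^py\rfloor$, coordinate by coordinate.
The \emph{level-$p$ cube} of $y\in\R^d$ is $[y]_p+[0,2^{-p})^d$.

A \emph{noisy program} has a hidden state $s_t\in\R^n$, with $n\ge1$ and $s_0=0$.
In step $t=1,\dots,T$ it receives a finite input $u_t$ and computes
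\begin{equation}\label{eq:program}
Y_t=g(u_t,s_{t-1})+Z_t,\qquad o_t=R(u_t,Y_t),\qquad s_t=h(u_t,s_{t-1},Y_t).
\end{equation}
Here $Z_t\in\R^d$ has fresh independent coordinates with density $f$.
Only $o_t$ is output; it is a finite string, and may be empty.

The inputs come from an \emph{environment}, which has its own coins and chooses $u_t$ after seeing $o_1,\dots,o_{t-1}$.
The environment stands for the analyst and for the discrete part of the mechanism.
For instance, it can hold the data, sample minibatches, branch on an output, and decide which outputs are published.

An \emph{implementation} is an algorithm that works on bit strings and uses fair coins.
It has access to $u_t$ only during step $t$.
Its \emph{memory} is the string that it keeps from one step to the next, in a prefix-free encoding.
Its \emph{error} is the supremum, over environments, of the total variation distance between its transcript $(u_t,o_t)_t$ and that of the program.
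It is \emph{exact} if its error is zero.

The direct way to apply interval refining to~\eqref{eq:program} is to write $Z_t=F^{-1}(U_t)$ with $U_t$ uniform.
One then reveals leading binary digits of $U_1,\dots,U_T$ until all values consistent with them give the same output.
The first obstacle is that this can be expensive, whatever the order of refinement and however tight the interval arithmetic.

\begin{proposition}\label{prop:quadratic}
Let $g(s)$ be the distance from $4s$ to the nearest even integer, and let $s_t=Y_t=g(s_{t-1})+Z_t$.
Suppose that the only output is $\lfloor 2Y_T\rfloor$.
Then direct interval refining reveals at least $T^2/2$ digits in every run that terminates.
\end{proposition}

This program is noisy gradient descent on a smooth non-convex loss with derivative $s-g(s)$.
Our technique samples its output with $O(T)$ random bits and $O(1)$ memory, both in expectation.

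The second obstacle applies to every exact method, and shows that a worst-case bound on memory is too much to ask for.

\begin{proposition}\label{prop:worstcase}
Let $s_t=Y_t=s_{t-1}/2+u_t+Z_t$, with Gaussian noise and rational inputs.
Suppose that the only output is the sign of $Y_T$.
For every exact implementation, there are inputs $u_1,\dots,u_{T-1}\in\{0,1\}$ on which it stores at least $T-1$ bits with positive probability.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:obstacles}.

\section{Overview of precision scheduling}
\label{sec:overview}

The technique rests on three ideas.

The first is to measure errors with the noisy values held fixed.
In Proposition~\ref{prop:quadratic}, a small change in $Z_1$ changes $Y_T$ completely.
But we only need the right distribution, and are free to abandon any particular sequence $Z_1,Z_2,\dots$.
Suppose that each $Y_t$ is sampled from exactly the right conditional distribution, and that we regard it as the true value.
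Then the true state is determined by $Y_1,\dots,Y_t$ through $h$ alone, and the instability of $g$ causes no accumulation of error.
The remaining problem is to sample $\mu+Z$ exactly when the center $\mu=g(u_t,s_{t-1})$ is known only approximately.

The second idea is to cut the noise density into layers whose masses do not depend on the center.
Consider one coordinate.
Let $\mu^0,\mu^1,\dots$ be approximations of $\mu$ such that the intervals $[\mu^j-\delta_j,\mu^j+\delta_j]$ are nested and shrink to $\mu$.
Define
\begin{equation}\label{eq:layers}
\ell_j(y)=f\bigl(|y-\mu^j|+\delta_j\bigr),\qquad c_j=\int\ell_j=2F(-\delta_j).
\end{equation}
The function $\ell_j$ is the part of the density that is common to all centers in the $j$-th interval.
These functions increase to $f(\cdot-\mu)$, which suggests the following process, with $\ell_{-1}=0$ and $c_{-1}=0$.
\begin{enumerate}
\item Draw a level $J$ with $\Pr[J\le j]=c_j$.
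\item Compute $\mu^J$, and also $\mu^{J-1}$ if $J\ge1$.
\item Draw $Y$ from the density $(\ell_J-\ell_{J-1})/(c_J-c_{J-1})$.
\end{enumerate}
The result has exactly the law of $\mu+Z$.
In interval refining, the precision needed is discovered at the end, and depends on where the sample lands.
Here it is decided in the first step, which does not involve $\mu$.

The third idea is to perform that first step early.
The algorithm normally runs a single low-precision copy of the state.
If errors contract, a copy with $j$ more correct digits can be obtained by running at higher precision for a number of steps proportional to $j$.
So we announce each level-$j$ request that many steps before it is due, and start the extra copy then.
Level $j$ has probability of order $2^{-j}$, so few requests are pending at any time.
Any digit that no pending request needs will never be needed, and is erased.

One point needs care.
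The mixture is correct only if the approximations $\mu^j$ do not depend on the level that was drawn.
We therefore define all of them by a fixed rule, and use the schedule only to decide which ones are computed.

\section{Noisy Lipschitz programs: algorithm and guarantees}
\label{sec:algorithm}

Let $L\ge2$ and $\rho\ge0$.
We call a noisy program \emph{$(L,\rho)$-regular} if it satisfies three conditions.

\begin{description}
\item[(A1)] There is a norm on $\R^n$ with $\norm{s}_\infty\le\norm{s}\le L\norm{s}_\infty$ such that, for every input $u$,
\begin{align*}
\norm{g(u,s)-g(u,s')}_\infty&\le L\norm{s-s'},\\
\norm{h(u,s,y)-h(u,s',y')}&\le\rho\norm{s-s'}+L\norm{y-y'}_\infty .
\end{align*}
\item[(A2)] There are deterministic routines $g_p$ and $h_p$ that take a precision $p$, an input and dyadic arguments.
Each coordinate of their result is a multiple of $2^{-p}$ within $2^{-p}$ of the true value of $g$ or $h$.
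\item[(A3)] There is a routine $R_p$ that takes a precision $p$, an input $u$ and a level-$p$ cube.
It returns either ``undecided'' or a value that $R(u,\cdot)$ takes on the whole cube.
For all $u$ and $\mu$, it is undecided on the cube of $\mu+Z$ with probability at most $L2^{-p}$.
\end{description}

Condition (A3) holds when each coordinate is passed through a step function with at most $N$ rational jump points, provided $L\ge dN$.
Indeed, a coordinate is within $2^{-p}$ of a given point with probability at most $2^{-p}$.
This covers threshold tests, and rounding to $w$-bit floats with $N=2^w$.

\paragraph{Parameters.}
The horizon $T$ is known, and may be infinite if $\rho<1$.
Set
\[
\kappa=\sum_{j=0}^{T-1}\rho^j,\qquad W=\lceil2\kappa\rceil,\qquad
\delta_0=2^{-\lceil\log(8dW)\rceil},\qquad p_0=\bigl\lceil\log(15L^2\kappa/\delta_0)\bigr\rceil ,
\]
with $0^0=1$.
Let $\delta_j=2^{-j}\delta_0$ and $p_j=p_0+j$, and let $c_j$ be as in~\eqref{eq:layers}.

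\paragraph{Approximations.}
The \emph{base run} is $\hat s_0=0$ and $\hat s_t=h_{p_0}(u_t,\hat s_{t-1},[Y_t]_{p_0})$.
For $j\ge0$, the \emph{level-$j$ run for step $t$} starts at time $\tau=\max(0,t-1-jW)$ from $s=\hat s_\tau$.
It applies $s\gets h_{p_j}(u_r,s,[Y_r]_{p_j})$ for $r=\tau+1,\dots,t-1$, and returns $\mu_t^j=g_{p_j}(u_t,s)$.
In particular, $\mu_t^0$ comes directly from the base run.

\paragraph{The schedule.}
For every $t\ge1$, coordinate $i\le d$ and level $j\ge1$, there is an independent Poisson number of \emph{requests} $(t,i,j)$, with mean $\lambda_j=\ln(c_j/c_{j-1})$.
Such a request is \emph{due} at step $t$.
It is \emph{pending} at time $\tau\ge0$, that is, after step $\tau$, if $t-1-jW\le\tau<t$.
It carries a countdown and the runs of levels $j-1$ and $j$ for step $t$.
Let $J_{t,i}$ be the highest level of a request $(t,i,\cdot)$, or $0$ if there is none.

Only finitely many requests become pending at each time.
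They are drawn by sampling their total number, and then a level, a coordinate and a due step for each.

\begin{algorithm}[ht]
\caption{Precision scheduling}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\hat s_0=0$, draw the requests pending at time $0$, and start the runs that begin then.
\For{$t=1,2,\dots,T$}
\State Read $u_t$. Compute $\mu_t^0$, and compute $\mu_t^{j-1},\mu_t^j$ for each request $(t,i,j)$.
\State For each $i$, let $G_i$ be the CDF of layer $J_{t,i}$, built as in~\eqref{eq:layers} from the $\mu^j_{t,i}$.
\State Let $Y_{t,i}=G_i^{-1}(U_{t,i})$, where $U_{t,i}$ is a lazily sampled uniform variable.
\State Find $[Y_t]_p$ by interval refining, where $p$ is $p_0$ plus the highest pending level, if any.
\State For $q=p_0,p_0+1,\dots$, call $R_q$ on the level-$q$ cube of $Y_t$, refining $Y_t$ as needed.
\State Output the first value that is decided.
\State Advance the base run and all runs in progress. Erase $u_t$, $U_t$, $Y_t$ and the requests due now.
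\State Draw the requests that become pending, and start from $\hat s_t$ the runs that begin now.
\EndFor
\end{algorithmic}
\end{algorithm}

The proof couples Algorithm~\ref{alg:main} with a run of the real-valued program; $s_t$ and $Y_t$ below refer to this run.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is an exact implementation of any $(L,\rho)$-regular noisy program.
Let $B=\log(dL\kappa)$.
The following hold for every environment and every step $t\le T$, with absolute constants.
\begin{enumerate}
\item[(a)] The expected memory after step $t$ is $O\bigl(n\,(B+\E\log(2+\norm{s_t}_\infty))\bigr)$.
\item[(b)] For every integer $k\ge1$, except with probability $O(2^{-k})$, step $t$ makes $O(k)$ calls to the routines in (A2) and (A3), all at precision $O(B+k)$.
On the same event it uses $d\cdot\poly(B+k)$ random bits and $(n+d)\cdot\poly(B+k+M_t)$ other bit operations, where $M_t=\log(2+\norm{s_{t-1}}_\infty+\norm{s_t}_\infty+\norm{Y_t}_\infty)$.
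\end{enumerate}
The initialization obeys the bounds in (b) with $M_0=1$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.
The horizon enters only through $\log\kappa$.
This is at most $\log\frac1{1-\rho}$ for $\rho<1$, equals $\log T$ for $\rho=1$, and is $\Theta(T)$ for fixed $\rho>1$.

We now apply the theorem.
In each example the parameters are rational, lengths are measured in units of the noise scale, and gradients are assumed to be computable as in (A2).

\paragraph{Noisy gradient descent.}
Let $\theta_t=\Pi(D_t(\theta_{t-1})+Z_t)$, where $\Pi$ is the projection onto $[-\Gamma,\Gamma]^d$ and $D_t$ is a gradient step, possibly clipped and on a random minibatch.
Assume that $D_t$ is $M$-Lipschitz in $\ell_\infty$, with $M\ge1$; no convexity is needed.
Take $s=\theta$, $g=D_t$ and $h(u,s,y)=\Pi(y)$.
Then $\rho=0$ and $\kappa=1$.
The last iterate, rounded to $w$-bit floats, is sampled exactly with expected memory $O(d(w+\log(dM(1+\Gamma))))$, for every $T$.
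Any hidden-state privacy bound proved for the real-valued iteration applies to it as stated.

\paragraph{Momentum.}
Let $\theta_t=D_t(\theta_{t-1})+\beta(\theta_{t-1}-\theta_{t-2})+Z_t$.
Take $Y_t=\theta_t$ and $s_t=(\theta_t,\theta_{t-1})$, so that $h$ maps $(\theta,\theta')$ and $y$ to $(y,\theta)$.
The norm $\max(2\norm{\theta}_\infty,\norm{\theta'}_\infty)$ gives $\rho=1/2$.

\paragraph{Correlated noise with hidden iterates.}
A buffered linear Toeplitz mechanism~\cite{BLT} with decay rates $0\le\alpha_i\le\alpha<1$ generates the noise
\[
\nu_t=Z_t-\sum_i\omega_i b_{i,t-1},\qquad b_{i,t}=\alpha_ib_{i,t-1}+\nu_t .
\]
Let $\theta_t=D_t(\theta_{t-1})+\nu_t$, and take $Y_t=\theta_t$ and $s=(\theta,b)$.
Then $g=D_t(\theta)-\sum_i\omega_ib_i$, and $h$ sets $\theta\gets y$ and $b_i\gets\alpha_ib_i+y-D_t(\theta)$, using the old $\theta$.
The norm $\max(\norm{b}_\infty,\frac{2M}{1-\alpha}\norm{\theta}_\infty)$ gives $\rho=(1+\alpha)/2$.
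The buffers depend on the entire past, yet $\kappa\le2/(1-\alpha)$ for every $T$.

\paragraph{Sparse vector.}
The state is the noisy threshold.
A step that draws the threshold has $h(u,s,y)=y$.
A step that answers a query has $h(u,s,y)=s$, and outputs the sign of the noisy difference between the query and the threshold.
So $\rho=1$, and the horizon costs $O(\log T)$ bits.

\section{How much memory is necessary}
\label{sec:optimal}

The value of $\rho$ depends on how a mechanism is written.
Take an update $s_t=\Phi(u_t,s_{t-1},Z_t)$ whose noise is not used directly in an output.
For any $g$, we can put it in the form~\eqref{eq:program} with $h(u,s,y)=\Phi(u,s,y-g(u,s))$.
Thus $g$ acts as a feedback controller that steers the state through the noise.
If some Lipschitz feedback makes the update a contraction, Theorem~\ref{thm:main} gives a precision independent of $T$.

For linear systems, this is the only way to get such a bound.
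Fix rational matrices $A$ and $C$, and consider
\begin{equation}\label{eq:linear}
s_t=As_{t-1}+CZ_t+a_t,\qquad o_t=\lfloor s_{t-1}+b_t+Z'_t\rfloor .
\end{equation}
The inputs $a_t,b_t\in[-1,1]^n$ are rational, and $Z_t,Z_t'$ are independent noise vectors.
Call an eigenvalue $\lambda$ of $A$ \emph{unreachable} if $v^*A=\lambda v^*$ and $v^*C=0$ for some nonzero complex vector $v$.
Let $r$ be the largest modulus of an unreachable eigenvalue, or $0$ if there is none.
For $T\ge2$, define
\[
m(T)=\begin{cases}1&\text{if }r<1,\\ \log T&\text{if }r=1,\\ T&\text{if }r>1.\end{cases}
\]

\begin{theorem}\label{thm:linear}
For the system~\eqref{eq:linear}, the following hold, with constants that depend only on $A$ and $C$.
\begin{enumerate}
\item[(a)] Some exact implementation has expected memory $O(m(T)+\E\log(2+\norm{s_t}_\infty))$ after each step $t$.
\item[(b)] There is an environment with $\E\norm{s_1}_\infty=O(1)$ in which every implementation with error at most $1/10$ has expected memory $\Omega(m(T))-O(1)$ after step $1$.
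\end{enumerate}
If $A=\rho I_n$ with $0<\rho\le2$ and $C=0$, the lower bound is $\Omega(n\log\kappa)-O(n)$, with absolute constants.
\end{theorem}

The proof is in Appendix~\ref{app:linear}.
The lower bound holds at a time when the state is small, so it measures precision and not magnitude.
The last statement shows that the term $n\log\kappa$ in Theorem~\ref{thm:main} cannot be improved.

\section{Extensions, limitations, and future work}
\label{sec:extensions}

Condition (A1) excludes discontinuous updates, such as gradient steps on piecewise smooth losses.
When every coordinate of the state receives fresh noise, a different argument removes this restriction.
It also determines the memory up to an additive constant per coordinate.

An \emph{enclosure routine} for $g$ takes an input $u$ and a level-$p$ cube, and returns a box that contains the image of the cube under $g(u,\cdot)$.
It \emph{converges at $y$} if the diameter of the box returned for the level-$p$ cube of $y$ tends to $0$ as $p\to\infty$.

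\begin{theorem}\label{thm:dyadic}
Let $Y_0=0$ and $Y_t=g(u_t,Y_{t-1})+Z_t$, where $g$ is measurable and takes values in $[-\Gamma,\Gamma]^d$ for an integer $\Gamma\ge1$.
Assume that $g$ has an enclosure routine that, for every input, converges at $0$ and almost everywhere.
Assume that the only output is $R(u_T,Y_T)$, with $R$ as in (A3).
Then some exact implementation has expected memory at most $d(\log\Gamma+O(1))$ after each step.
For every $k\ge1$, except with probability $2^{-k}$, a step needs the value of $g$ only to within $2^{-O(k+\log d)}$.
For some such $g$ and $R$, every exact implementation has expected memory at least $d(\log\Gamma-O(1))$ in some environment.
\end{theorem}

The implementation stores a short dyadic interval for each coordinate.
The interval is chosen so that the missing digits are exactly uniform and independent of the past.
They can then be generated afresh when the next step asks for them.
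The time needed to evaluate $g$ to the stated accuracy depends on $g$, but the stored memory does not.
The proof is in Appendix~\ref{app:dyadic}.

Our results have several limitations.
They protect the outputs only: running time, memory use and the schedule must be kept from the adversary.
They need evaluation routines with guaranteed error bounds, which ordinary floating-point code does not provide.
For $\rho\ge1$, the horizon must be known in advance.
We have not built or benchmarked an implementation.

The main question left open is a nonlinear counterpart of Theorem~\ref{thm:linear}.
A concrete case is Adam with hidden noisy gradients, for which we know neither a contracting feedback nor a lower bound that grows with $T$.

\begin{thebibliography}{99}
\bibitem{AT} J.~Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS, 2022.
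\bibitem{BGR} M.~Braverman, A.~Grigo, and C.~Rojas. Noise vs computational intractability in dynamics. ITCS, 2012.
\bibitem{CKS} C.~Canonne, G.~Kamath, and T.~Steinke. The discrete Gaussian for differential privacy. NeurIPS, 2020.
\bibitem{CFF} F.~Comets, R.~Fern\'andez, and P.~Ferrari. Processes with long memory: regenerative construction and perfect simulation. \emph{Annals of Applied Probability} 12(3), 2002.
\bibitem{BLT} K.~Dvijotham, H.~B. McMahan, K.~Pillutla, T.~Steinke, and A.~Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. FOCS, 2024.
\bibitem{DworkRoth} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
\bibitem{FMTT} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta. Privacy amplification by iteration. FOCS, 2018.
\bibitem{Hairer} M.~Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. \emph{Probability Theory and Related Fields} 124, 2002.
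\bibitem{Haney} S.~Haney, D.~Desfontaines, L.~Hartman, R.~Shrestha, and M.~Hay. Precision-based attacks and interval refining: how to break, then fix, differential privacy on finite computers. arXiv:2207.13793, 2022.
\bibitem{Kalikow} S.~Kalikow. Random Markov processes and uniform martingales. \emph{Israel Journal of Mathematics} 71, 1990.
\bibitem{KalininPagh} N.~Kalinin and R.~Pagh. Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320, 2026.
\bibitem{Karney} C.~Karney. Sampling exactly from the normal distribution. \emph{ACM Transactions on Mathematical Software} 42(1), 2016.
\bibitem{LiElGamal} C.~T. Li and A.~El Gamal. A universal coding scheme for remote generation of continuous random variables. \emph{IEEE Transactions on Information Theory} 64(4), 2018.
\bibitem{Purify} Y.~Lin, E.~Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.
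\bibitem{Medeiros} M.~de Medeiros, P.~Liu, K.~H. Li, A.~Aguirre, L.~Birkedal, and J.~Tassarotti. Verifying exact samplers for continuous distributions with a discrete program logic. arXiv:2605.13526, 2026.
\bibitem{Mironov} I.~Mironov. On significance of the least significant bits for differential privacy. CCS, 2012.
\bibitem{RheeGlynn} C.-H. Rhee and P.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research} 63(5), 2015.
\bibitem{Sontag} E.~Sontag. \emph{Mathematical Control Theory}, second edition. Springer, 1998.
\bibitem{Wilson} D.~B. Wilson. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). \emph{Fields Institute Communications} 26, 2000.
\end{thebibliography}

\appendix

\section{Further details on the obstacles}
\label{app:obstacles}

\begin{proof}[Proof of Proposition~\ref{prop:quadratic}]
The function $g$ is continuous and piecewise linear with slopes $\pm4$, and each linear piece maps onto $[0,1]$.
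An interval of length $x$ either contains a whole piece, or has a subinterval of length $x/2$ on which $g$ is linear.
So its image is an interval of length at least $\min(1,2x)$.

Suppose that $b$ digits of $U_t$ have been revealed when the procedure stops.
Since $f\le1/2$, the values of $Z_t$ consistent with them fill an interval of length at least $2^{1-b}$.
Let $Z_t$ range over this interval, and fix consistent values for the other noise variables.
Then $Y_T$ ranges over an interval of length at least $\min(1,2^{T-t+1-b})$.
The output is constant only if this length is at most $1/2$, so $b\ge T-t+2$.
Summing over $t$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worstcase}]
Write $u_T=c$.
Then $Y_T$ is Gaussian, with mean $c+a$ for $a=\sum_{t<T}2^{t-T}u_t$, and with a variance $\sigma^2$ that does not depend on the inputs.
The $2^{T-1}$ binary sequences give distinct values of $a$.
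The probability of a positive sign is $\phi_a(c)=F((c+a)/\sigma)$.

The functions $\phi_a$ are linearly independent on the rationals.
Indeed, a linear relation among them extends to $\R$ by continuity.
Differentiating it and dividing by $e^{-c^2/2\sigma^2}$ gives a relation among the distinct exponentials $e^{-ac/\sigma^2}$, which must be trivial.

Suppose that the memory after step $T-1$ takes $N$ values with positive probability, over all binary sequences together.
Each value determines a function of $c$, namely the probability that the implementation then outputs a positive sign.
By exactness, every $\phi_a$ is a mixture of these $N$ functions.
Hence $N\ge2^{T-1}$.
A prefix-free set of this size contains a string of length at least $T-1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The proof has the following steps.
\begin{enumerate}
\item The runs approximate the true center, for any sequence of noisy values (Claim~\ref{clm:accuracy}).
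\item The layers therefore add up to the right density, and the algorithm is exact (Claims~\ref{clm:layers} and~\ref{clm:exact}).
\item Few requests are pending, and interval refining is fast (Claims~\ref{clm:pending} and~\ref{clm:refine}). This gives (a) and (b).
\end{enumerate}
Note that $\kappa\ge1$, $W\le3\kappa$, and $p_0=O(B)$.

\begin{claim}\label{clm:accuracy}
Fix any inputs $u_t$ and vectors $Y_t$, define $s_t$ by~\eqref{eq:program}, and let $\mu_t=g(u_t,s_{t-1})$.
Then $\norm{\mu_t^j-\mu_t}_\infty\le\delta_j/3$ for all $t\le T$ and $j\ge0$.
Moreover, at each time up to $T$, every run in progress is within distance $1$ of the true state.
\end{claim}

\begin{proof}
Consider one update at precision $p$, starting with an error $e$ in the norm $\norm{\cdot}$.
Truncating $Y$ adds at most $L2^{-p}$ by (A1), and using $h_p$ adds at most $L2^{-p}$ by (A2).
So the new error is at most $\rho e+2L2^{-p}$.
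After $m\le T$ updates, it is at most
\begin{equation}\label{eq:error}
\rho^me+2L\kappa2^{-p}.
\end{equation}
In particular, the error of the base run never exceeds $e_0=2L\kappa2^{-p_0}$.

Next, if $W<T$ then $\rho^W\le1/2$.
Otherwise $\rho^i>1/2$ for all $i<W$, which would give $\kappa>W/2\ge\kappa$.

Consider the level-$j$ run for a step $t\le T$.
If it starts at time $0$, its initial error is zero.
If not, it makes $jW<T$ updates, and $\rho^{jW}\le2^{-j}$ by the previous paragraph (trivially so for $j=0$).
In both cases,~\eqref{eq:error} bounds its final error by $2^{-j}e_0+2L\kappa2^{-p_j}=4L\kappa2^{-p_j}$.
Therefore
\[
\norm{\mu_t^j-\mu_t}_\infty\le4L^2\kappa2^{-p_j}+2^{-p_j}\le5L^2\kappa2^{-p_j}\le\delta_j/3 .
\]

For the last statement, a run with nonzero initial error has made $m<T$ updates, so $\rho^m\le\kappa$.
By~\eqref{eq:error}, the error of any run is at most $4L\kappa^2 2^{-p_0}$.
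This is less than $1$, since $2^{p_0}\ge15L^2\kappa\cdot8dW\ge240L^2\kappa^2$.
\end{proof}

Fix a step and a coordinate, and drop them from the notation.
Let $w_j=c_j-c_{j-1}$ and $r_j=(\ell_j-\ell_{j-1})/w_j$.

\begin{claim}\label{clm:layers}
Each $r_j$ is a probability density, $\Pr[J=j]=w_j$, and $\sum_{j\ge0}w_jr_j(y)=f(y-\mu)$ for all $y$.
\end{claim}

\begin{proof}
For $j\ge1$, Claim~\ref{clm:accuracy} gives $|\mu^j-\mu^{j-1}|\le\delta_j/3+\delta_{j-1}/3=\delta_{j-1}-\delta_j$.
Hence $|y-\mu^j|+\delta_j\le|y-\mu^{j-1}|+\delta_{j-1}$, and so $\ell_j\ge\ell_{j-1}$.
Since $\int\ell_j=c_j$, the function $r_j$ is a density.
The sum telescopes to $\lim_j\ell_j(y)$, which is $f(y-\mu)$ because $f$ is even and continuous.
Finally, $c_j\to1$, so $\Pr[J\le j]=\exp(-\sum_{l>j}\lambda_l)=c_j$.
\end{proof}

\begin{claim}\label{clm:exact}
Algorithm~\ref{alg:main} is exact.
\end{claim}

\begin{proof}
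Draw in advance the coins of the environment, all requests, and all the $U_{t,i}$ with their infinitely many digits.
We define an ideal process by induction on $t$.
The environment chooses $u_t$ from the earlier outputs.
The vectors $\mu_t^j$ are defined for \emph{every} $j$ by the rule of Section~\ref{sec:algorithm}, whether or not they are requested.
The real number $Y_{t,i}$ is the $U_{t,i}$-quantile of the layer $J_{t,i}$.
Then $o_t$ and $s_t$ are given by~\eqref{eq:program}.

Let $\mathcal H_t$ be generated by the coins of the environment, the requests due before step $t$, and $U_1,\dots,U_{t-1}$.
By induction, $Y_1,\dots,Y_{t-1}$ and $u_1,\dots,u_t$ are $\mathcal H_t$-measurable.
So are $\mu_t$ and all the $\mu_t^j$, since they are fixed functions of these variables.
The pairs $(J_{t,i},U_{t,i})$, for $i\le d$, are independent of each other and of $\mathcal H_t$.
By Claim~\ref{clm:layers}, given $\mathcal H_t$, the coordinates of $Y_t$ are independent with densities $f(\cdot-\mu_{t,i})$.
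Thus the ideal process is a run of the noisy program.

Now run Algorithm~\ref{alg:main} on the same randomness.
A request becomes pending no later than the start of either of its runs.
In each step, the algorithm finds $Y_t$ to the highest precision that any run in progress uses, and truncation gives the lower precisions.
By induction, every run that it maintains agrees with the corresponding run in the ideal process.
Each step terminates with probability $1$: a uniform variable almost surely differs from the countably many thresholds it may be compared with, and $R_q$ eventually decides by (A3).
So the algorithm almost surely produces the outputs of the ideal process.
Requests due in the future affect how many digits of $Y_t$ are computed, but not their values.
\end{proof}

\begin{claim}\label{clm:pending}
Let $V_\tau$ be the sum of the levels of the requests pending at time $\tau$.
Then $V_\tau$ is independent of $s_\tau$, $\E V_\tau\le3$, and $\Pr[V_\tau>2k]=O(2^{-k})$.
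\end{claim}

\begin{proof}
The pending requests are due after step $\tau$, so they are independent of $\mathcal H_{\tau+1}$, which determines $s_\tau$.

Since $f\le1/2$, we have $c_0\ge1-\delta_0\ge1/2$.
For $j\ge1$, we have $w_j=2\int_{\delta_j}^{2\delta_j}f\le\delta_j$, and so $\lambda_j\le w_j/c_{j-1}\le2\delta_j$.
The numbers of pending requests of the different levels are independent Poisson variables.
The mean for level $j$ is
\[
d(jW+1)\lambda_j\le4dWj\,\delta_02^{-j}\le j2^{-j-1}.
\]
Hence $\E V_\tau\le\sum_jj^22^{-j-1}=3$, and
$\E\,2^{V_\tau/2}\le\exp\bigl(\sum_jj2^{-j/2-1}\bigr)=O(1)$.
Markov's inequality gives the tail bound.
\end{proof}

\begin{claim}\label{clm:refine}
Let $G$ be a CDF and $y_0\in2^{-p}\Z$, both independent of a uniform variable $U$.
Let $X=G^{-1}(U)$ and $H\ge1$.
There is a search that locates $X$ between consecutive points of $2^{-p}\Z$ and has the following property outside an event of probability $2^{-k}$.
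If $|X-y_0|<H$, it makes $O(1+p+\log H)$ comparisons between $U$ and values of $G$, at points within $2H$ of $y_0$.
Each is settled by $p+\log H+k+O(1)$ digits of both numbers.
\end{claim}

\begin{proof}
We have $X\le y$ if and only if $U\le G(y)$.
Test the points $y_0\pm1,y_0\pm2,y_0\pm4,\dots$ until $X$ is bracketed, then bisect.
All points tested lie in $2^{-p}\Z$ and within $2H$ of $y_0$.
There are at most $4H2^p+1$ such points.
So $U$ is within $2^{-N}$ of one of their images under $G$ with probability at most $(4H2^p+1)2^{1-N}$.
This is at most $2^{-k}$ for some $N=p+\log H+k+O(1)$.
Otherwise, $N+2$ digits settle every comparison.
\end{proof}

The search gives $[X]_p$ almost surely when $G$ is continuous.
It gives $X$ itself when $X$ is an integer and $p=0$.
Stopping the bisection early only saves work, so the precision may be chosen adaptively up to $p$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
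Exactness is Claim~\ref{clm:exact}.

\emph{Memory.}
By Claim~\ref{clm:accuracy}, the coordinates of a level-$j$ run at time $t$ are multiples of $2^{-p_j}$ of magnitude at most $\norm{s_t}_\infty+1$.
The run therefore has a prefix-free encoding with $O(n(B+j+\log(2+\norm{s_t}_\infty)))$ bits.
A level-$j$ request holds two runs, and $O(B+j)$ bits for its level, coordinate and countdown.
No clock is needed.
The total is $O(n(1+V_t)(B+\log(2+\norm{s_t}_\infty)))$, and (a) follows from Claim~\ref{clm:pending}.

\emph{Work.}
Except with probability $O(2^{-k})$, all of the following hold.
\begin{itemize}
\item $V_{t-1}\le2k$ and $V_t\le2k$, by Claim~\ref{clm:pending}.
\item $\norm{Y_t-\mu_t}_\infty\le k+\ln d$, since $\Pr[|Z|>x]\le2e^{-x}$ for both noise distributions.
\item $R_{p_0+k}$ decides on the cube of $Y_t$, by (A3) and $2^{p_0}\ge L$.
\end{itemize}
In that case the step makes $O(k)$ calls to the routines, and needs $Y_t$ to precision at most $p=p_0+2k$.

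Apply Claim~\ref{clm:refine} to each coordinate, with this $p$, with $y_0=\mu^0_{t,i}$, with $H=k+\ln d+1$, and with failure probability $2^{-k}/d$.
This is allowed because $U_{t,i}$ is independent of $\mathcal H_t$ and $J_{t,i}$.
Each coordinate then needs $O(B+k)$ random bits, and $O(B+k)$ evaluations of its CDF to $O(B+k)$ digits.
That CDF is obtained from
\[
\int_{-\infty}^y\ell_j=
\begin{cases}
F(y-\mu^j-\delta_j)&\text{if }y\le\mu^j,\\
c_j-F(\mu^j-y-\delta_j)&\text{if }y>\mu^j,
\end{cases}
\]
by a subtraction and a division by $w_j$.
We have $w_0\ge1/2$ and $w_j\ge2f(1)\delta_j$ for $j\ge1$, so the division loses $O(B+k)$ digits.
The arguments of $F$ have magnitude $O(B+k)$ and $O(B+k)$ fractional digits.
Power series evaluate $F$ at such arguments in time $\poly(B+k)$.
The integer parts add a cost polynomial in $M_t$.

It remains to draw the new requests.
At a time $\tau\ge1$, their number is Poisson with mean $d\sum_j\lambda_j\le1$.
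Each has a uniform coordinate, a level $j$ with probability proportional to $\lambda_j$, and due step $\tau+1+jW$.
At time $0$, the mean is $d\sum_j(jW+1)\lambda_j\le1$, the levels have weights $(jW+1)\lambda_j$, and the due step is uniform in $\{1,\dots,jW+1\}$.
Since $\lambda_j=\Theta(2^{-j}\delta_0)$, these series and their normalizations can be computed to $N$ digits in time $\poly(B+N)$.
When $V_\tau\le2k$, there are $O(k)$ integer draws to make.
Apply Claim~\ref{clm:refine} to each, with failure probability $2^{-2k}$.
Their total cost is $\poly(B+k)$, which proves (b) and the statement about initialization.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

\paragraph{Upper bound.}
We use the pole-shifting theorem together with the Hautus test~\cite{Sontag}, in the following form.
There is a monic polynomial $\chi$ whose roots are the unreachable eigenvalues.
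As $K$ ranges over real matrices, the characteristic polynomial of $A-CK$ ranges over all products $\chi q$, with $q$ real, monic and of degree $n-\deg\chi$.

Choose $K$ so that all roots of $q$ are $0$, and perturb it to a rational matrix.
By continuity of the roots, $A'=A-CK$ can be taken to have spectral radius at most $\max(r,1/2)$.
Write~\eqref{eq:linear} as a noisy program, with
\[
Y_t=(Y_t^{(1)},Y_t^{(2)})=(Ks_{t-1}+Z_t,\ s_{t-1}+b_t+Z_t'),\qquad
s_t=A's_{t-1}+CY_t^{(1)}+a_t,\qquad o_t=\lfloor Y_t^{(2)}\rfloor .
\]
Conditions (A2) and (A3) are immediate.
For $\rho>\max(r,1/2)$, define
\[
\norm{s}=\sup_{j\ge0}\rho^{-j}\norm{(A')^js}_\infty .
\]
Then $\norm{A's}\le\rho\norm{s}$, and (A1) holds with $L=O(\sup_j\rho^{-j}\norm{(A')^j}_{\infty\to\infty})$.

If $r<1$, take a fixed $\rho<1$; then $L$ and $\kappa$ are $O(1)$.
If $r=1$, take $\rho=1+1/T$.
The Jordan form gives $\norm{(A')^j}_{\infty\to\infty}=O((j+1)^{n-1})$, so $L=O(T^{n-1})$ and $\kappa\le eT$.
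If $r>1$, take a fixed $\rho>r$; then $L=O(1)$ and $\log\kappa=O(T)$.
In each case $B=O(m(T))$, and Theorem~\ref{thm:main} gives (a).

\paragraph{Lower bound.}
For $r<1$, statement (b) is trivial.
Let $\lambda$ be an unreachable eigenvalue with $|\lambda|=r$, and let $v$ be a corresponding vector.
Scale $v$ so that $v^*e=1$ for some coordinate vector $e$.
Put $S=\sum_{j=0}^{T-2}r^{2j}$, and let $N$ be an integer chosen below.

The environment draws $\theta$ uniformly from $\{1/N,2/N,\dots,1\}$.
It sets $a_1=\theta e$, and $a_t=0$ for $t\ge2$.
It draws every coordinate of every $b_t$ independently and uniformly from $\{0,1/T,\dots,(T-1)/T\}$.
Then $\E\norm{s_1}_\infty=O(1)$, and $v^*s_t=\lambda^{t-1}\theta$ for all $t\ge1$.

Write $o_t=s_{t-1}+\xi_t$.
For a coordinate $b$ of $b_t$ and any real $x$, Hermite's identity gives $\E\lfloor x+b\rfloor=\lfloor Tx\rfloor/T$.
So, given everything before step $t$, each coordinate of $\xi_t$ has mean in $[-1/T,0]$ and second moment $O(1)$.
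Consider the estimator
\[
\hat\theta=\frac1S\sum_{t=2}^T\bar\lambda^{\,t-2}v^*o_t
=\theta+\frac1S\sum_{t=2}^T\bar\lambda^{\,t-2}v^*\xi_t .
\]
Split each $\xi_t$ into its conditional mean and a martingale difference.
The martingale differences are orthogonal, and contribute $O(S/S^2)$ to the mean squared error.
By Cauchy--Schwarz, the conditional means contribute $O(S^{-1}T^{-1}\sqrt{TS})=O(S^{-1/2})$ to $|\hat\theta-\theta|$.
Hence $\E|\hat\theta-\theta|^2=O(1/S)$.

Take $N=\max(1,\lfloor c\sqrt S\rfloor)$ for a small enough constant $c>0$.
By Chebyshev's inequality, the possible value of $\theta$ nearest to $\hat\theta$ is correct with probability at least $0.9$.
For an implementation with error at most $1/10$, it is correct with probability at least $0.8$.

Let $\Sigma$ be the memory of the implementation after step $1$.
The outputs $o_2,\dots,o_T$ are computed from $\Sigma$, fresh coins, and inputs that are independent of $\theta$.
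Since the encoding is prefix-free, Fano's inequality gives
\[
\E|\Sigma|\ge H(\Sigma)\ge I(\theta;\Sigma)\ge0.8\log N-1\ge0.4\log S-O(1).
\]
We have $S=T-1$ if $r=1$, and $S\ge r^{2(T-2)}$ if $r>1$.
This proves (b).

Finally, let $A=\rho I_n$ and $C=0$.
Load independent values $\theta_1,\dots,\theta_n$ into the $n$ coordinates, and apply the same argument with $v$ equal to each coordinate vector.
The argument did not use $r\ge1$, and its constants are now absolute.
By independence, $H(\Sigma)\ge\sum_iI(\theta_i;\Sigma)\ge n(0.4\log S-O(1))$.
Let $\kappa'=\sum_{j=0}^{T-2}\rho^j$.
Then $S\ge\kappa'$ if $\rho\ge1$, and $S\ge\kappa'/(1+\rho)$ if $\rho<1$.
Also $\kappa=1+\rho\kappa'\le3\kappa'$.
So $S\ge\kappa/6$, which gives the last statement.
\qed

\section{Proof of Theorem~\ref{thm:dyadic}}
\label{app:dyadic}

\paragraph{One coordinate.}
Draw $X>0$ with density $-2xf'(x)$, and then $Z$ uniformly from $(-X,X)$.
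The pair has density $-f'(x)$ on $\{|z|<x\}$.
So $Z$ has density $f$, and
\begin{equation}\label{eq:margin}
\Pr[X-|Z|>\delta]=\int f(|z|+\delta)\,dz=2F(-\delta)\ge1-\delta .
\end{equation}

Given a center $\mu$, the interval $(\mu-X,\mu+X)$ is partitioned by its maximal half-open dyadic subintervals of length at most $1$.
Let $Q$ be the one that contains $\mu+Z$, and let $2^{-K}$ be its length.
Given $\mu$, $X$ and $Q$, the point $\mu+Z$ is uniform in $Q$.
Hence a \emph{fresh} uniform point of $Q$ also has density $f(\cdot-\mu)$, given $\mu$.
If $X-|Z|>2^{-k}$, then the level-$k$ interval of $\mu+Z$ lies in $(\mu-X,\mu+X)$.
By~\eqref{eq:margin}, $\Pr[K>k]\le2^{-k}$, and so $\E K\le2$.

\paragraph{The implementation.}
Define an ideal process that applies this construction independently to each coordinate of $\mu=g(u_t,Y_{t-1})$, and lets $Y_t$ be the fresh uniform point.
By the above, this process has the law of the program.

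The implementation stores only the $d$ intervals $Q$.
The remaining digits of $Y_t$ are fair coins, and it draws them lazily during the next step, or during step $T$ to decide the output.
Since $Y_{t-1}$ is $0$ or has a density, the enclosure routine almost surely approximates $\mu$ to any accuracy.
The variables $X$ and $Z$ can be sampled to any accuracy by interval refining, as their defining CDFs are computable.
The interval $Q$ is determined by finitely many comparisons of $\mu+Z$, $\mu-X$ and $\mu+X$ with dyadic rationals.
Almost surely none of these three numbers is dyadic, so the comparisons terminate.
The implementation then erases everything except the new intervals.
It follows the ideal process, and is therefore exact.

\paragraph{Accuracy needed.}
The variables $Z$ and $X$ are independent of $\mu$, and have unimodal densities bounded by $1$.
The sum of such a density over a grid of spacing $2^{-k}$ is at most $2^k+2$.
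So each of the three numbers is within $2^{-2k}$ of $2^{-k}\Z$ with probability $O(2^{-k})$.
If this happens for none of them and $K\le k$, then knowing them to within $2^{-2k-1}$ determines $Q$.
Replacing $k$ by $k+\lceil\log d\rceil+O(1)$ and taking a union bound over the coordinates gives the stated accuracy.

\paragraph{Memory.}
Encode the integer part of $Q$ by the nearest integer in $[-\Gamma,\Gamma]$, followed by the excess in unary.
Since $|\mu|\le\Gamma$, the excess is at most $|Z|+1$.
Then write $K$ in unary, and the $K$ fractional digits of the left endpoint of $Q$.
This code is prefix-free, and its expected length is $\log\Gamma+O(1)$.

\paragraph{Lower bound.}
Take $T=2$.
The first input is a uniform vector $\theta\in\{-\Gamma,\dots,\Gamma\}^d$, and makes $g$ the constant $\theta$.
The second input makes $g$ the projection onto $[-\Gamma,\Gamma]^d$, and the output is $o=\lfloor Y_2\rfloor$.
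Each coordinate of $o-\theta$ is an integer with expected magnitude $O(1)$, and so has entropy $O(1)$.
For the memory $\Sigma$ after step $1$, we obtain
\[
\E|\Sigma|\ge I(\theta;o)\ge H(\theta)-H(o-\theta)\ge d\,(\log\Gamma-O(1)),
\]
as claimed.
\qed

\end{document}
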